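# One Random Basis Is Optimal for Purest Quantum State Identification, and for Every Invariant Task Below $d^{2/3}$ Copies

Claude

*Autonomous unpublished manuscript*

## Abstract

Choosing the least noisy of several quantum devices leads to purest quantum state identification (PQSI): find the purest of $K$ unknown $d$-dimensional states from $N$ copies measured one at a time. Existing bounds for this and related problems are proved task by task, and they lose constant or logarithmic factors. We determine the underlying statistical experiment. For arbitrary states rotated by a common Haar unitary, every adaptive single-copy algorithm can be simulated, within total variation distance $60N^{3/2}/d$, in a classical bandit whose only feedback is Poisson collision counts with means $(1+\mathrm{Tr}\rho_j\rho_k)/d$. Conversely, measuring all copies in one random basis realizes this bandit to the same accuracy. Hence, for $N=o(d^{2/3})$, one random basis attains the optimal error probability up to $o(1)$ in every unitarily invariant task. The exponent $2/3$ cannot be improved. As consequences, we obtain the instance-optimal copy complexity of fixed-confidence PQSI with its exact constant, and the exact limiting error probabilities of two-state PQSI, purity testing and purity estimation. For noisy versions of one pure state, we show that the cost grows as $\sqrt K$ rather than $K$.

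## 1 Introduction

Present quantum devices are noisy, and the amount of noise differs from one device to the next. Purity allows their outputs to be compared without a description of the intended state. With this motivation, Yu, Chen, Wu, Xie and Li [YCW+25] introduced purest quantum state identification. Without quantum memory, the learner must decide in each round which state to sample and how to measure it.

The second decision is what separates PQSI from a classical bandit problem. Yu et al. obtain a lower bound by rotating all the states by one Haar unitary and reducing to a Bernoulli bandit. Their reduction requires a fixed two-outcome measurement, and they ask for a lower bound covering all POVMs. The obstacle they identify is that the outcome distribution of a general Haar-rotated state is out of reach. They also ask about fixed confidence. Later work answers both questions in the worst case, up to constant or logarithmic factors [LLT+26], but does not determine the outcome distribution or the best measurement.

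We determine both, for all tuples of states and all adaptive POVMs, whenever $N=o(d^{2/3})$. For $n$ qubits, where $d=2^n$, this includes every budget $2^{n/2}\mathrm{poly}(n)$. Our contributions are as follows.

**Problem Model.** We compare a quantum problem with a classical one.

**Problem 1.1 (PQSI with incoherent measurement [YCW+25]).** A tuple $S=(\rho_1,\dots,\rho_K)$ of states on $\mathbb C^d$ is unknown. In round $t\le N$, the learner uses its past outcomes to choose an index $k_t$ and a POVM, and measures a fresh copy of $\rho_{k_t}$. At the end it must name the purest state.

**Problem 1.2 (Collision bandit).** A symmetric matrix $G\in[0,1]^{K\times K}$ is unknown. In round $t\le N$, the learner pulls an arm $k_t$. For each $s<t$ it observes an independent count
$$Y_{t,s}\sim\mathrm{Poi}\big((1+G_{k_sk_t})/d\big).$$
At the end it must name the largest diagonal entry of $G$.

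The two problems are linked by the Gram matrix $G(S)_{jk}=\mathrm{Tr}(\rho_j\rho_k)$.

**Algorithm and Lower Bound.** Our main theorem says that each model simulates the other, copy for copy.

**Theorem 1.3 (Informal version of Theorems 4.1 and 5.1).** *Up to total variation distance $60N^{3/2}/d$, uniformly in $K$ and $S$:*

1. *Every collision bandit policy can be run by measuring all copies in one random basis.*
2. *Every adaptive incoherent algorithm, applied to a Haar rotation of $S$, can be simulated in the collision bandit with matrix $G(S)$.*

The theorem does not mention the learner's goal. It therefore applies to every task that is unchanged by a common rotation of the states. It fails when $N$ is a large constant times $d^{2/3}$ (Proposition 5.4).

**Optimal Performance.** The reduction loses no constant factor in $N$, so it gives sharp answers. Write $\Phi$ for the standard normal distribution function.

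**Theorem 1.4 (Informal version of Theorems 6.1, 6.3 and 6.4).** *As $d\to\infty$, in the parameter ranges stated in Section 6:*

1. *For two states with a small purity gap $\Delta$ and $N=c\sqrt d/\Delta$, the minimax error tends to $\Phi(-c/\sqrt{32})$.*
2. *For $K$ depolarized versions of one pure state, $\Theta\big(\sqrt{Kd\log(1/\delta)}/\Delta\big)$ copies are necessary and sufficient for error $\delta$.*
3. *At confidence $1-\delta$, the optimal expected number of copies for a tuple with Gram matrix $G$ is $(1+o(1))\sqrt{d\log(1/\delta)/\Gamma(G)}$. Here $\Gamma(G)$ is given by a max–min formula that does not involve $d$.*

**Structure of the paper.** Sections 2 and 3 cover earlier work and notation. Section 4 gives the single-basis algorithm, and Section 5 gives the matching reduction for arbitrary POVMs. Section 6 derives the consequences for fixed budget and fixed confidence. Section 7 lists open problems. Complete proofs are in the appendices.

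## 2 Related Work

**Quantum learning and testing.** Estimating purities and overlaps from random-basis statistics goes back to [vEB12, E+20]. Anshu, Landau and Liu [ALL22] showed that counting collisions gives additive error $\varepsilon$ from $O(\sqrt d/\varepsilon+\varepsilon^{-2})$ copies. Adaptive lower bounds for purity were proved in [ACQ22, CCHL22, GHYZ24, AB26], and Li et al. [LLT+26] obtained the matching order. Lee and Wadhwa [LW26] settled the order for multiplicative error. For PQSI, [LLT+26] gives the minimax complexity $\widetilde\Theta(K(\sqrt d/\Delta+\Delta^{-2}))$ at constant confidence and also treats limited quantum memory. The fixed-confidence problem is also taken up in [Sen26]. Several of these results cover a wider range of accuracies than ours, but they concern orders of growth.

The closest work is by Liu [Liu26], who determines the dimension dependence of estimating every fixed moment $\mathrm{Tr}\rho^t$. For the third moment, Liu constructs two particular ensembles with matched purity and bounds the distance between their transcripts by $O(N^{3/2}/d)+o(1)$. The scale $d^{2/3}$ thus already appears there. Our theorem gives this rate for every pair of tuples with equal Gram matrices. It also describes the transcript distribution when the Gram matrices differ, which is what is needed to find optimal measurements and constants.

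We use the rank-one refinement of [CCHL22]. Treating the posterior as the squared modulus of a polynomial is in the spirit of the symmetric-subspace calculations in [CCHL22, ALL22] and of the purified Haar oracle of [MH24]. Removing one coordinate at a time is the idea of the cavity method from statistical physics.

**Classical best arm identification.** Max–min formulas for sequential identification, and algorithms that first estimate the optimal allocation, go back to Chernoff [Che59] and Garivier and Kaufmann [GK16]. We adapt their approach to a bandit in which information comes from pairs of pulls. We also use median elimination [EMM06].

## 3 Preliminaries and Notations

| Notation | Description |
|---|---|
| $S^U$ | the rotated tuple $(U\rho_kU^\dagger)_{k\le K}$ |
| $\sigma_t$ | the unrotated state $\rho_{k_t}$ chosen in round $t$ |
| $N_k$ | the number of pulls of arm $k$ |
| $\eta$ | $60N^{3/2}/d$ |
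| $\beta(A,B)$ | the Bures distance (Appendix A.1) |
| $\mathrm{kl}(a,b)$ | $a\log(a/b)-a+b$ |

**Quantum Measurement.** A *transcript* consists of an algorithm's choices, observations and output. Refining a POVM into rank-one effects only gives the learner more information. We therefore assume that each POVM has the form $\{a\,vv^\dagger\}$, with weights $a>0$ and unit vectors $v$ satisfying
$$\sum a\,vv^\dagger=I.\tag{1}$$
For continuous POVMs, sums over outcomes become integrals.

Let $a_tv_tv_t^\dagger$ be the effect observed in round $t\le d$. Gram–Schmidt orthogonalization gives orthonormal vectors $e_1,\dots,e_t$ with $v_t\in\mathrm{span}(e_1,\dots,e_t)$. If $v_t$ lies in the span of $e_1,\dots,e_{t-1}$, then $e_t$ may be any unit vector orthogonal to them, chosen as a function of the history. Put $\Pi_t=\sum_{s\le t}e_se_s^\dagger$.

**Invariant Tasks.** An *invariant task* consists of a class of tuples closed under $S\mapsto S^U$, together with a set of correct answers for each tuple that is the same for $S$ and $S^U$. Examples include PQSI, purity estimation, overlap estimation and testing any property of the spectrum.

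**Collision Counts.** Let $C_{jk}$ be the total count between pulls of arms $j$ and $k$. Put $\lambda_{jk}=N_jN_k/d$ for $j<k$, and $\lambda_{kk}=\binom{N_k}{2}/d$. Write $\mathbb Q_G$ for the transcript law of a given $N$-round policy. Multiplying Poisson likelihoods gives
$$\log\frac{d\mathbb Q_G}{d\mathbb Q_{G'}}=\sum_{j\le k}\Big[\lambda_{jk}\,\mathrm{kl}(1+G_{jk},1+G'_{jk})+\big(C_{jk}-\lambda_{jk}(1+G_{jk})\big)\log\frac{1+G_{jk}}{1+G'_{jk}}\Big].\tag{2}$$
Under $\mathbb Q_G$, the quantity $C_{jk}-\lambda_{jk}(1+G_{jk})$ is a sum of martingale differences. Its variance is $(1+G_{jk})\mathbb E\lambda_{jk}\le N^2/d$.

## 4 Algorithm for PQSI with one random basis

The following procedure turns a classical policy into a quantum algorithm. It adapts the choice of state but never the measurement.

> **Algorithm 1: Single-basis implementation of a policy $\mathcal B$**
>
> **Input:** copy access to $S$, and a budget $N\le d$.
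>
> **Initialization:** draw one Haar unitary $U$.
>
> **For** $t=1,\dots,N$:
> 1. Obtain $k_t$ from $\mathcal B$. Measure $U\rho_{k_t}U^\dagger$ in the standard basis, with outcome $i_t$.
> 2. If $i_t$ equals a stored label $\ell_s$, report the $s$-th unit vector to $\mathcal B$ as $Y_t$, and let $\ell_t$ be the smallest unused label.
> 3. Otherwise report $Y_t=0$ and set $\ell_t=i_t$.
>
> **Output** the answer of $\mathcal B$.

**Theorem 4.1.** *For every $S$ and every $N$-round policy $\mathcal B$, the transcript of $\mathcal B$ in Algorithm 1 is within total variation distance $\eta=60N^{3/2}/d$ of $\mathbb Q_{G(S)}$.*

*Proof Sketch.* Apply the simulator of Section 5 to Algorithm 1 itself. The collisions reported to $\mathcal B$ are then the ones that the simulator received. Appendix B.4 gives the details. ∎

## 5 Lower bound for PQSI with arbitrary incoherent measurement

### 5.1 Problem reduction

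The simulator interprets a collision with round $s$ as an instruction to hand the learner the known pure state $e_s$.

> **Algorithm 2: Classical simulation of an incoherent algorithm $\mathcal A$**
>
> **Input:** access to a collision bandit, and a budget $N\le d$.
>
> **For** $t=1,\dots,N$:
> 1. Obtain $k_t$ and a POVM from $\mathcal A$. Pull arm $k_t$ and observe $Y_t$.
> 2. If $Y_t$ is the $s$-th unit vector, take the state $e_se_s^\dagger$. If $Y_t$ is not a unit vector, take $(I-\Pi_{t-1})/(d-t+1)$.
> 3. Sample the outcome of the POVM on this state, return it to $\mathcal A$, and compute $e_t$.
>
> **Output** the answer of $\mathcal A$.

**Theorem 5.1.** *For every $S$ and every $N$-round adaptive incoherent algorithm $\mathcal A$, the following two laws are within total variation distance $\eta=60N^{3/2}/d$:*

- *the transcript of $\mathcal A$ on $S^U$, averaged over a Haar unitary $U$;*
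- *the transcript of $\mathcal A$ in Algorithm 2, when the bandit has matrix $G(S)$.*

**Corollary 5.2.** *For every invariant task, the minimax error over all incoherent algorithms is within $\eta$ of the minimax error in the collision bandit. Algorithms that use one random basis attain it to within $2\eta$.*

*Proof.* The worst-case error of $\mathcal A$ is at least its Haar-averaged error on each orbit. By Theorem 5.1, Algorithm 2 increases this error by at most $\eta$. Theorem 4.1 converts any policy back into a single-basis algorithm at a further cost of $\eta$. ∎

The size of the index set plays no role in the proofs. An arm may therefore be a pair consisting of a channel and an input state. So Corollary 5.2 also covers identification of the most unitary channel [YCW+25], when each output is measured at once and no ancilla is used.

### 5.2 The posterior state

After $t$ rounds on $S^U$, the next outcome follows the Born rule for the state
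$$\bar\rho_t=\mathbb E\big[U\sigma_{t+1}U^\dagger\,\big|\,\text{first }t\text{ outcomes}\big].$$
We compare it with the explicit state
$$\omega_t=\sum_{s\le t}q_s\,e_se_s^\dagger+\Big(1-\sum_{s\le t}q_s\Big)\frac{I-\Pi_t}{d-t},\qquad q_s=\frac{1+\mathrm{Tr}(\sigma_s\sigma_{t+1})}{d}.$$

**Lemma 5.3.** *For every $S$, every deterministic adaptive algorithm and every $t\le d/5$,*
$$\mathbb E\,\beta(\bar\rho_t,\omega_t)^2\le 500\,t^2/d^2,$$
*where the expectation is over the true Haar-averaged history.*

*Proof Sketch.* The posterior density of $U$ is proportional to $|F|^2$, where $F$ is a polynomial of degree $t$ in the $t$ vectors $x_s=U^\dagger e_s$. If the outcomes were orthogonal, each $x_s$ would occur only in the factor contributed by round $s$. Identity (1) makes the deviations from this pattern in successive rounds orthogonal, whatever POVMs are chosen. Their total squared size is therefore $O(t^2/d)$ on average.

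Next, a phase symmetry shows that the main off-diagonal part of $\bar\rho_t$ is also the off-diagonal part of a positive matrix of small trace. The diagonal follows from a second-moment integral on a sphere. See Appendices B.1–B.3. ∎

*Proof Sketch of Theorem 5.1.* Apart from rare multiple collisions, $\omega_t$ is the average state supplied by Algorithm 2. Squared Hellinger distances add over the rounds, and Lemma 5.3 bounds their sum by $O(N^3/d^2)$. See Appendix B.4. ∎

### 5.3 The range of the reduction

**Proposition 5.4.** *For even $d\to\infty$, there are two triples of pure states with the following properties.*

1. *They have the same Gram matrix. Measurement in one Haar-random basis gives the same transcript law for both, for every $N$.*
2. *For each fixed $c>0$, a nonadaptive algorithm with $3\lceil cd^{2/3}\rceil$ copies distinguishes their Haar rotations with error at most $48/c^3+o(1)$.*

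*Proof Sketch.* Take a triple with $\mathrm{Im}\,\mathrm{Tr}(\rho_1\rho_2\rho_3)\ne0$ and its complex conjugate. An algorithm of this order of cost also follows from [Liu26, Corollary 2]. Appendix B.5 gives a direct proof using three fixed bases. ∎

## 6 Optimal PQSI with fixed budget and fixed confidence

In this section, optimality is among all adaptive incoherent algorithms, and limits are taken as $d\to\infty$.

### 6.1 Fixed budget

**Theorem 6.1.** *Let $K=2$, $\Delta\to0$ and $\Delta d^{1/6}\to\infty$. Let $N=(c+o(1))\sqrt d/\Delta$ with $c>0$ fixed. The minimax error over pairs with purity gap at least $\Delta$ tends to $\Phi(-c/\sqrt{32})$.*

*Proof Sketch.* For the upper bound, split the budget equally and compare collision counts. For the lower bound, pass to a Gaussian limit and average over the common level of the two purities. See Appendix C.1. ∎

For $K=1$, the whole experiment reduces to one Poisson variable with mean $(1+\mathrm{Tr}\rho^2)\binom N2/d$. Appendix C.2 deduces the following.

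**Corollary 6.2.** *Fix $c>0$.*

1. *In testing a pure state against $I/d$ with $N=(c+o(1))\sqrt d$ copies, the least average of the two worst-case error probabilities tends to $\frac12-\frac12\mathrm{TV}\big(\mathrm{Poi}(c^2/2),\mathrm{Poi}(c^2)\big)$.*
2. *Let $\varepsilon\to0$ and $\varepsilon d^{1/6}\to\infty$. In estimating purity to within $\varepsilon$ with $N=(c+o(1))\sqrt d/\varepsilon$ copies, the minimax failure probability tends to $2\Phi(-c/2)$.*

We next consider the family used for the lower bound of [YCW+25],
$$\rho_k=\alpha_k\psi\psi^\dagger+(1-\alpha_k)I/d,$$
with one unknown unit vector $\psi$. It describes $K$ devices that run the same circuit at different noise levels. This family turns out to be much easier than the worst case $\widetilde\Theta(K\sqrt d/\Delta)$ of [LLT+26].

**Theorem 6.3.** *Suppose that $K\ge2$, that all $\alpha_k\in[1/2,1]$, and that the largest $\alpha_k$ exceeds the others by at least $\Delta\le1/4$. Let $\delta\le1/20$ and $\max\{K,1/\Delta,1/\delta\}\le d^{1/20}$. For all large $d$, the least budget that guarantees error at most $\delta$ on this class is $\Theta\big(\sqrt{Kd\log(1/\delta)}/\Delta\big)$.*

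*Proof Sketch.* The outcomes of one device serve as a reference for all the others. Conversely, a typical arm takes part in only an $O(1/K)$ fraction of all pairs of pulls. See Appendix C.3. ∎

### 6.2 Fixed confidence

Fix $K\ge2$. The learner now chooses a stopping time $\tau$. It is *$\delta$-correct* if, on every tuple with a unique purest state, it stops almost surely and errs with probability at most $\delta$.

Let $\mathcal G_i$ be the set of Gram matrices of $K$-tuples, in any finite dimension, that have a unique purest state whose index is not $i$. For probability vectors $w$, define
$$\Psi(G,G',w)=\frac12\sum_{j,k=1}^Kw_jw_k\,\mathrm{kl}(1+G_{jk},1+G'_{jk}),\qquad \Gamma_i(G)=\max_w\inf_{G'\in\mathcal G_i}\Psi(G,G',w).$$
If $G_{ii}$ is the unique largest diagonal entry, write $\Gamma(G)=\Gamma_i(G)$. The objective is quadratic in the allocation $w$, whereas the classical one in [GK16] is linear.

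> **Algorithm 3: Fixed-confidence PQSI**
>
> **Initialization:** set $L=\log(1/\delta)$. Steps 1 and 2 are run through Algorithm 1.
>
> 1. Pull each arm $\lceil\sqrt d\,L^{1/4}\rceil$ times. Let $\hat G_{jk}$ be $C_{jk}/\lambda_{jk}-1$, clipped to $[0,1]$. Let $\hat\imath$ index a largest diagonal entry of $\hat G$, and let $w$ attain $\hat\Gamma=\Gamma_{\hat\imath}(\hat G)$. If $\hat\Gamma<1/L$, go to Step 3.
> 2. Pull each arm $k$ another $1+\big\lceil w_k\sqrt{(1+L^{-1/8})dL/\hat\Gamma}\,\big\rceil$ times, and count collisions among these new pulls only. Output $\hat\imath$ if, for every $G'\in\mathcal G_{\hat\imath}$, the likelihood of these counts under $\hat G$ is at least $4/\delta$ times their likelihood under $G'$.
> 3. Otherwise, run the fallback procedure of Appendix D on fresh copies.

**Theorem 6.4.** *Let $\delta\to0$ with $\delta\ge d^{-1/5}$. Let $S_d$ be tuples whose Gram matrices converge to a matrix $G$ with a unique largest diagonal entry. Every $\delta$-correct incoherent algorithm satisfies*
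$$\mathbb E_{U\sim\mathrm{Haar}}\,\mathbb E_{S_d^U}\,\tau\ \ge\ (1-o(1))\sqrt{d\log(1/\delta)/\Gamma(G)}.$$
*Algorithm 3, which does not know $G$, is $\delta$-correct for large $d$ and satisfies*
$$\mathbb E_{S_d}\,\tau\ \le\ (1+o(1))\sqrt{d\log(1/\delta)/\Gamma(G)}.$$

*Proof Sketch.* At these budgets $\eta=o(\delta)$. By (2), an allocation $Nw$ gives a log-likelihood ratio close to $(N^2/d)\Psi(G,G',w)$. This must reach $\log(1/\delta)$ against every alternative. See Appendix D. ∎

## 7 Conclusion and Outlook

Below $d^{2/3}$ copies, learning an invariant property from single-copy measurements is a classical problem about collisions. The states enter only through their Gram matrix, and one random basis extracts asymptotically all the available information.

Three questions remain open.

1. Our approximation is additive, so it does not resolve error probabilities smaller than $N^{3/2}/d$. Does the collision bandit also give the exact PQSI error exponent for all $N=o(d)$?
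2. Which limiting experiments replace it at the higher scales found in [Liu26]?
3. Does a small quantum memory change the constants obtained here?

## Appendix A. Auxiliary tools

### A.1 Distances

For positive semidefinite matrices, let $\beta(A,B)^2=\mathrm{Tr}A+\mathrm{Tr}B-2\|A^{1/2}B^{1/2}\|_1$. We use the following standard facts [BJL19, Wil17].

- **(B1)** $\beta$ is a metric, and $\beta^2$ is additive over direct sums.
- **(B2)** If $A$ and $B$ are the Gram matrices of vectors $(y_s)$ and $(z_s)$ in a Hilbert space, then $\beta(A,B)^2\le\sum_s\|y_s-z_s\|^2$.
- **(B3)** $(\sqrt{\mathrm{Tr}A}-\sqrt{\mathrm{Tr}B})^2\le\beta(A,B)^2\le\|A-B\|_1$.
- **(B4)** If a POVM has outcome laws $p,q$ on states $A,B$, then $h^2(p,q):=\sum(\sqrt p-\sqrt q)^2\le\beta(A,B)^2$.
- **(B5)** (Gentle measurement.) For a state $\chi$ and a projector $R$ with $\mathrm{Tr}R\chi>0$, we have $\frac12\|\chi-R\chi R/\mathrm{Tr}R\chi\|_1\le\sqrt{1-\mathrm{Tr}R\chi}$.

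The next lemma is a form of the Hellinger chain rule [Jay09, FHQR24]. We include a proof to fix the constants.

**Lemma A.1.** *Let $P,Q$ be laws of a finite sequence, with conditional laws $p_t,q_t$ given the past. Put $\theta=\mathbb E_P\sum_th^2(p_t,q_t)$. Then $\mathrm{TV}(P,Q)\le2\sqrt\theta+9\theta$.*

*Proof.* Let $\xi_t=\sqrt{q_t/p_t}-1$, evaluated at the $t$-th outcome. Under $P$, its conditional mean is $-h^2(p_t,q_t)/2$, and its conditional second moment is at most $h^2(p_t,q_t)$. Separating the drift from the martingale part gives $\mathbb E|\sum\xi_t|\le\theta/2+\sqrt\theta$. Moreover,
$$\Big(1-\prod(1+\xi_t)\Big)_+\le\Big|\sum\xi_t\Big|+4\sum\xi_t^2.$$
Indeed, if some $\xi_t<-1/2$, the right side exceeds one. Otherwise use $1-x\le-\log x$ and $\log(1+\xi)\ge\xi-\xi^2$. Finally,
$$\mathrm{TV}(P,Q)=\mathbb E_P\Big(1-\prod(1+\xi_t)^2\Big)_+\le2\,\mathbb E_P\Big(1-\prod(1+\xi_t)\Big)_+\le2\sqrt\theta+9\theta.\qquad∎$$

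### A.2 Properties of Haar unitary matrices

Let $R$ be a projector of rank $m$, and let $x$ be a uniform unit vector in its range. Then
$$\mathbb E\,x^\dagger Ax=\frac{\mathrm{Tr}RA}{m},\qquad \mathbb E\,(x^\dagger Ax)(x^\dagger Bx)=\frac{\mathrm{Tr}RA\;\mathrm{Tr}RB+\mathrm{Tr}(RARB)}{m(m+1)}.\tag{3}$$

Fix orthonormal vectors $e_1,\dots,e_t$. Put $x_s=U^\dagger e_s$ and $m=d-t+1$. A *polynomial* will mean a vector-valued polynomial $H$ in the coordinates of $x_1,\dots,x_t$, with no complex conjugates. Write $|H|$ for its pointwise norm, and $\|H\|^2=\mathbb E_{U\sim\mathrm{Haar}}|H|^2$.

Let $H_{s,r}$ be the part of $H$ of degree $r$ in $x_s$. For a state $\chi$, let
$$X_s^\chi H=(\chi^{1/2}x_s)\otimes H.$$
The law of $(x_1,\dots,x_t)$ is unchanged when any $x_s$ is multiplied by a phase. Hence polynomials of different degrees in $x_s$ are orthogonal. In particular, if $H$ is homogeneous of total degree $t$, then
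$$\sum_s\sum_r r\,\|H_{s,r}\|^2=t\,\|H\|^2.\tag{4}$$

**Lemma A.2.** *For every polynomial $H$ and every state $\chi$,*
$$\|X_s^\chi H\|^2=\sum_r\|X^\chi_sH_{s,r}\|^2\le\frac1m\sum_r(r+1)\|H_{s,r}\|^2.$$
*If $H$ is homogeneous of total degree $t$, then $\sum_s\|X_s^\chi H\|^2\le(2t/m)\|H\|^2$.*

*Proof.* The equality follows from orthogonality. For the inequality, condition on the $x_j$ with $j\neq s$. Then $x_s$ is uniform on the unit sphere of an $m$-dimensional space. On that sphere, the monomials $z^\alpha$ are orthogonal, with squared norms $\alpha!\,(m-1)!/(m-1+|\alpha|)!$.

Multiplying a monomial of degree $r$ by $z_1$ therefore scales its squared norm by $(\alpha_1+1)/(m+r)\le(r+1)/m$. So the same bound holds for every homogeneous polynomial of degree $r$. By rotation invariance, it holds with $z_1$ replaced by any linear form of norm at most one. Now average over the eigenvectors of $\chi$, weighted by its eigenvalues. The last claim follows from (4). ∎

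## Appendix B. Proof of the reduction

### B.1 The posterior as a polynomial

Lemma 5.3 is trivial for $t=0$, so let $1\le t\le d/5$. For a history of length $j\le t$, define
$$F_j=\bigotimes_{i\le j}\sigma_i^{1/2}U^\dagger v_i .$$
Given $U$, the history has probability $a_1\cdots a_j|F_j|^2$. Its Haar-averaged probability is thus $a_1\cdots a_j\|F_j\|^2$, and the posterior density of $U$ is $|F_j|^2/\|F_j\|^2$. Each tensor factor is nonzero almost surely, so $\|F_j\|>0$. Since $U^\dagger v_i=\sum_{s\le i}(e_s^\dagger v_i)x_s$, the polynomial $F_j$ is homogeneous of degree $j$ in $x_1,\dots,x_j$.

Write $E_s=e_se_s^\dagger$. For $s\le j$, define $F_j^{(s)}$ from $F_j$ by replacing $v_s$ with $E_sv_s$, and every other $v_i$ with $(I-E_s)v_i$. The $s$-th factor of $F_j^{(s)}$ is then a scalar multiple of $\sigma_s^{1/2}x_s$. No other factor involves $x_s$.

### B.2 Deviations add orthogonally

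**Lemma B.1.** *Let $D=\sum_{s\le t}\|F_t-F_t^{(s)}\|^2/\|F_t\|^2$. Then $\mathbb ED\le2t^2/m$.*

*Proof.* Put $\varrho_j=U\sigma_jU^\dagger$ and $c_j=\mathbb E\,\mathrm{Tr}(\varrho_j\Pi_{j-1})$. The expectation is over the joint law of $U$ and the history. Condition on the first $j-1$ outcomes, which determine $\sigma_j$, and apply Lemma A.2 to $F_{j-1}$. This gives
$$c_j\le\frac{2(j-1)}{d-j+2}\le\frac{2(j-1)}m .$$

For $s\le j\le t$, let
$$A_s(j)=\sum_{\text{histories of length }j}a_1\cdots a_j\,\|F_j-F_j^{(s)}\|^2 .$$
Then $\mathbb ED=\sum_sA_s(t)$.

First take $j=s$. The vectors $v_1,\dots,v_{s-1}$ are orthogonal to $e_s$, so
$$F_s-F_s^{(s)}=F_{s-1}\otimes\sigma_s^{1/2}U^\dagger\Pi_{s-1}v_s.$$
Summing over the last outcome with (1) gives $A_s(s)=c_s$.

For $j>s$,
$$F_j-F_j^{(s)}=(F_{j-1}-F^{(s)}_{j-1})\otimes\sigma_j^{1/2}U^\dagger(I-E_s)v_j+F_{j-1}\otimes\sigma_j^{1/2}U^\dagger E_sv_j .$$
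Fix $U$ and the first $j-1$ outcomes. Expand the squared norm and sum over the last outcome with (1). The cross term is proportional to $\mathrm{Tr}\big((I-E_s)\varrho_jE_s\big)=0$. What remains is
$$|F_{j-1}-F^{(s)}_{j-1}|^2\,\mathrm{Tr}\big(\varrho_j(I-E_s)\big)+|F_{j-1}|^2\,\mathrm{Tr}(\varrho_jE_s).$$
Hence $A_s(j)\le A_s(j-1)+\mathbb E\,\mathrm{Tr}(\varrho_jE_s)$.

Sum over $j$ and $s$, and use $\sum_{s<j}E_s=\Pi_{j-1}$. This gives $\mathbb ED\le2\sum_{j\le t}c_j\le2t^2/m$. ∎

### B.3 Proof of Lemma 5.3

Fix a history of length $t$, and write
$$F=F_t/\|F_t\|,\qquad F^{(s)}=F_t^{(s)}/\|F_t\|,\qquad \sigma=\sigma_{t+1},\qquad X_s=X_s^\sigma,\qquad u=2t/m\le1/2.$$
Let $M$ be the $t\times t$ matrix with entries $M_{ss'}=e_s^\dagger\bar\rho_te_{s'}$. Then
$$M_{ss'}=\mathbb E_U\big[x_s^\dagger\sigma x_{s'}\,|F|^2\big]=\langle X_sF,X_{s'}F\rangle .$$
Lemma A.2 gives $\mathrm{Tr}M\le u$. We compare $M$ with $Q=\mathrm{diag}(q_1,\dots,q_t)$.

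**Step 1: keeping degree one.** The polynomial $F^{(s)}$ has degree one in $x_s$. So $F-F^{(s)}$ and $F$ have the same part of degree $r$ in $x_s$ for every $r\ne1$. Writing $r+1=2+(r-1)$ in Lemma A.2 gives
$$m\,\|X_s(F-F^{(s)})\|^2\le2\|F-F^{(s)}\|^2+\sum_r(r-1)\|F_{s,r}\|^2 .$$
By (4), the last terms cancel when we sum over $s$. Separating degree one from the other degrees, we obtain
$$\sum_s\|X_s(F-F_{s,1})\|^2+\sum_s\|X_s(F_{s,1}-F^{(s)})\|^2\le\zeta^2,\qquad\zeta:=\sqrt{2D/m}.\tag{5}$$
Let $Z$ be the Gram matrix of the vectors $X_sF_{s,1}$. By (B2) and (5), $\beta(M,Z)\le\zeta$.

**Step 2: the off-diagonal entries.** Let $W$ be the Gram matrix of the functions $(\sigma^{1/2}x_s)\otimes\overline{F_{s,2}}$. With inner products conjugate-linear in the first argument,
$$Z_{ss'}=\mathbb E_U\big[x_s^\dagger\sigma x_{s'}\,\langle F_{s,1},F_{s',1}\rangle\big],\qquad W_{ss'}=\mathbb E_U\big[x_s^\dagger\sigma x_{s'}\,\langle F_{s',2},F_{s,2}\rangle\big].$$
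The inner products inside the expectations are pointwise.

Fix $s\ne s'$, and let $F_{[a,b]}$ be the part of $F$ of degree $a$ in $x_s$ and degree $b$ in $x_{s'}$. By phase invariance,
$$\mathbb E_U\big[x_s^\dagger\sigma x_{s'}\langle F_{[a,b]},F_{[a',b']}\rangle\big]=0\quad\text{unless }a'=a+1\text{ and }b=b'+1 .$$
In $Z_{ss'}$ we have $a=b'=1$. In $W_{ss'}$ we have $b=a'=2$. In both cases, the only surviving term pairs $F_{[1,2]}$ with $F_{[2,1]}$. Thus $Z_{ss'}=W_{ss'}$.

The matrix $W$ is positive semidefinite, and (5) gives $\mathrm{Tr}W=\sum_s\|X_sF_{s,2}\|^2\le\zeta^2$. By (B3),
$$\beta(Z,\mathrm{diag}\,Z)^2\le\|W-\mathrm{diag}\,W\|_1\le2\,\mathrm{Tr}W\le2\zeta^2.$$

**Step 3: the diagonal entries.** Put $r_s=\|X_sF^{(s)}\|^2/\|F^{(s)}\|^2$, or $r_s=q_s$ if $F^{(s)}=0$. In either case $r_s\le2/m$, by Lemma A.2 or by the definition of $q_s$. We claim that
$$|d\,r_s-d\,q_s|\le(1+\sqrt2)\sqrt u.\tag{6}$$

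Assume $F^{(s)}\ne0$, and let $\nu$ be the law with Haar density proportional to $|F^{(s)}|^2$. Then $r_s=\mathbb E_\nu\,x_s^\dagger\sigma x_s$. Put $R=I-\sum_{j\ne s}x_jx_j^\dagger$, which has rank $m$. Under $\nu$, given the other $x_j$, the vector $x_s$ has density proportional to $x_s^\dagger\sigma_sx_s$ on the unit sphere of the range of $R$. By (3),
$$(m+1)r_s=\mathbb E_\nu\Big[\mathrm{Tr}R\sigma+\mathrm{Tr}\Big(\sigma\,\frac{R\sigma_sR}{\mathrm{Tr}R\sigma_s}\Big)\Big].$$
The polynomial $F^{(s)}$ is homogeneous of degree $t$. Lemma A.2 therefore gives $\mathbb E_\nu(1-\mathrm{Tr}R\chi)\le u$ for every state $\chi$. Together with (B5), the bound $0\preceq\sigma\preceq I$ and Jensen's inequality, this yields
$$|(m+1)r_s-1-\mathrm{Tr}(\sigma\sigma_s)|\le u+\sqrt u .$$
Also $|d-(m+1)|\,r_s=|t-2|\,r_s\le u$. Since $2u\le\sqrt{2u}$, claim (6) follows.

Using $q_s\ge1/d$ and $m\le d$, we deduce
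$$\sum_s(\sqrt{r_s}-\sqrt{q_s})^2\le d\sum_s(r_s-q_s)^2\le(2+\sqrt2)^2\,t^2/m^2 .$$

Now consider the following four vectors in $\mathbb R^t$:
$$\big(\sqrt{Z_{ss}}\big)_s,\qquad\big(\sqrt{r_s}\,\|F^{(s)}\|\big)_s,\qquad\big(\sqrt{r_s}\big)_s,\qquad\big(\sqrt{q_s}\big)_s .$$
The first two are within Euclidean distance $\zeta$, by (5). The middle two are within $\zeta$, because $|\|F^{(s)}\|-1|\le\|F-F^{(s)}\|$ and $r_s\le2/m$. The last two were just compared. Hence
$$\beta(\mathrm{diag}\,Z,Q)\le2\zeta+(2+\sqrt2)\,t/m .$$

**Step 4: conclusion.** By the triangle inequality,
$$\beta(M,Q)\le(3+\sqrt2)\,\zeta+(2+\sqrt2)\,t/m .$$
Lemma B.1 gives $\mathbb E\zeta^2\le4t^2/m^2$. Therefore $\mathbb E\beta(M,Q)^2\le(8+3\sqrt2)^2t^2/m^2\le150\,t^2/m^2$.

The posterior is invariant under $U\mapsto VU$ for every unitary $V$ that fixes $e_1,\dots,e_t$. It follows that
$$\bar\rho_t=M\oplus(1-\mathrm{Tr}M)\frac{I-\Pi_t}{d-t}.$$
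The state $\omega_t$ has the same form, with $Q$ in place of $M$. Both $\mathrm{Tr}M$ and $\mathrm{Tr}Q$ are at most $1/2$. For $a,b\in[0,1/2]$, we have $|\sqrt{1-a}-\sqrt{1-b}|\le|\sqrt a-\sqrt b|$. By (B1) and (B3), $\beta(\bar\rho_t,\omega_t)^2\le2\beta(M,Q)^2$. Finally $m\ge4d/5$, and $300\cdot25/16<500$. ∎

### B.4 Proof of Theorems 5.1 and 4.1

Let $y=N^{3/2}/d$. We may assume $y\le1/60$, since otherwise there is nothing to prove. In particular, $N\le d/60$. By conditioning on the random seed, we may assume that $\mathcal A$ and $\mathcal B$ are deterministic.

Define the *pointer bandit* as follows. Its feedback $Y_t$ is the $s$-th unit vector with probability $(1+G_{k_sk_t})/d$ for each $s<t$, and is zero otherwise. Let $p\le2(t-1)/d$ be the sum of these probabilities. This feedback differs from the Poisson feedback by $p(1-e^{-p})\le p^2$ in total variation. For any policy, the two bandits can therefore be coupled with failure probability at most $4y^2/3$.

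Run Algorithm 2 on the pointer bandit. Given the entire past, the average state supplied in round $t+1$ is $\omega_t$. This state depends only on the transcript of $\mathcal A$. So, given that transcript, the next outcome follows the Born rule for $\omega_t$. In the true experiment it follows the Born rule for $\bar\rho_t$.

By (B4) and Lemma 5.3, Lemma A.1 applies with
$$\theta\le\sum_{t<N}500\,t^2/d^2\le167y^2 .$$
Including the coupling error, the total variation distance is at most $26y+1503y^2+4y^2/3\le60y$. This proves Theorem 5.1.

For Theorem 4.1, view Algorithm 1 as an algorithm that measures $S^U$ in the standard basis. For this algorithm, $e_t=|\ell_t\rangle$ is an admissible choice in Section 3. Simulate it on the pointer bandit.

- Feedback $s$ produces the outcome $\ell_s$.
- Feedback zero produces an outcome outside $\{\ell_1,\dots,\ell_{t-1}\}$.

Thus $\mathcal B$ receives exactly the pointer feedback. The same two error bounds now prove Theorem 4.1. ∎

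### B.5 Proof of Proposition 5.4

Embed the vectors $\phi_1=(1,1)/\sqrt2$, $\phi_2=(1,\pm i)/\sqrt2$ and $\phi_3=(1,0)$ in $\mathbb C^d$. The two signs give complex conjugate triples. Their Gram matrices agree. Their single-basis laws also agree, because $\overline U$ is Haar distributed.

Write $\mathbb C^d=\mathbb C^{d/2}\otimes\mathbb C^2$, and let $P_1,P_2,P_3$ be the Pauli matrices $X,Y,Z$. Take $\ell=\lceil cd^{2/3}\rceil$ copies of each state. On a copy of state $k$, measure the first factor in the standard basis and measure $P_k$ on the second. Let $J_{k,b}$ be the sum of the $\pm1$ outcomes over copies of state $k$ whose first outcome is $b$. Define
$$T=\sum_bJ_{1,b}J_{2,b}J_{3,b}.$$

Let $y_{k,b}\in\mathbb C^2$ be block $b$ of $\sqrt d\,U\phi_k$, and put $f_{k,b}=y_{k,b}^\dagger P_ky_{k,b}$. Given $U$, the three states give independent data, with
$$\mathbb EJ_{k,b}=\frac\ell df_{k,b},\qquad\mathbb EJ_{k,b}J_{k,b'}=\frac{\ell(\ell-1)}{d^2}f_{k,b}f_{k,b'}+\mathbf 1\{b=b'\}\frac\ell d|y_{k,b}|^2 .$$
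Any fixed set of entries of $\sqrt d\,U$ converges, with all moments, to independent standard complex Gaussians. In the limit, $y_{k,b}=g_b\phi_k$ for independent Gaussian $2\times2$ matrices $g_b$.

Since $\mathrm{Tr}P_k=0$, only the two 3-cycles contribute to Wick's formula. Hence
$$\mathbb Ef_{1,b}f_{2,b}f_{3,b}\to2\,\mathrm{Re}\big[\mathrm{Tr}(XYZ)\langle\phi_2,\phi_1\rangle\langle\phi_3,\phi_2\rangle\langle\phi_1,\phi_3\rangle\big]=2\,\mathrm{Re}\big[2i(1\mp i)/4\big]=\pm1 .$$
Therefore $\mathbb ET\to\pm c^3/2$.

In $\mathbb ET^2$, the terms with $b\ne b'$ contribute $c^6/4+o(1)$. By Hölder's inequality, the terms with $b=b'$ contribute at most $(c^3/2)\,\mathbb E|g_b\phi_1|^6+o(1)=12c^3+o(1)$. By Chebyshev's inequality, the sign of $T$ is wrong with probability at most $48/c^3+o(1)$. ∎

## Appendix C. Proofs for fixed budget

### C.1 Proof of Theorem 6.1

Here $\eta\to0$, so by Corollary 5.2 we may work in the collision bandit.

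**Upper bound.** Pull each arm $\lfloor N/2\rfloor$ times, and select the arm with the larger $C_{kk}$. By stochastic monotonicity of the Poisson law, it suffices to treat a gap of exactly $\Delta$. Put $\lambda=\lambda_{11}$, so that $\lambda\Delta^2\to c^2/8$ and $\lambda\to\infty$. The difference of the two counts has mean $\lambda\Delta$ and variance at most $4\lambda$. It is asymptotically normal, uniformly over instances. The error is at most $\Phi(-c/\sqrt{32})+o(1)$.

**Lower bound.** Fix $z\in(1/2,1)$ and put $r=1+z$. For $u\in\mathbb R^2$ and large $d$, take two qubit states with orthogonal supports and purities $z+\Delta u_k$. Consider any sequence of policies, and set
$$B_k=\Delta(C_{kk}-r\lambda_{kk})/r,\qquad T_k=\Delta^2\lambda_{kk}/r .$$
Then $\sqrt{T_1}+\sqrt{T_2}\le c/\sqrt{2r}+o(1)$. Under $u=0$, we have $\mathbb EB_k^2=\mathbb ET_k$, so $(B,T)$ is tight. The likelihood ratio of $u$ to $0$ is
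$$\prod_k(1+\Delta u_k/r)^{C_{kk}}e^{-\Delta u_k\lambda_{kk}}=\exp\Big(\sum_k\big(u_kB_k-u_k^2T_k/2\big)+o_P(1)\Big).$$
Its square equals $\exp(\sum_ku_k^2T_k)$ times the likelihood ratio for the Poisson rates $(r+\Delta u_k)^2/r$. So its second moment is bounded, and it is uniformly integrable.

Every subsequence has a further subsequence along which $(B,T,\text{output})$ converges in law under $u=0$, say to $P_0$. Under each fixed $u$, it then converges to the probability law
$$dP_u=\exp\Big(\sum_k(u_kB_k-u_k^2T_k/2)\Big)\,dP_0 .$$

Fix $\kappa>0$. For $a\in\mathbb R$, let $\bar P_a$ be the average of $P_{(\xi+a,\,\xi-a)}$ over $\xi\sim\mathcal N(0,1/\kappa)$. A Gaussian integral gives $d\bar P_a/d\bar P_0=\exp(aV-a^2J/2)$, where $V$ is a statistic not depending on $a$, and
$$J=\frac{4T_1T_2+\kappa(T_1+T_2)}{T_1+T_2+\kappa}\le2\sqrt{T_1T_2}+\kappa\le J_*:=\frac{c^2}{4r}+\kappa .$$

Give the learner one extra observation $V'\sim\mathcal N\big(a(J_*-J),\,J_*-J\big)$. The likelihood ratio becomes $\exp\big(a(V+V')-a^2J_*/2\big)$. It has mean one for every $a$. Hence the sufficient statistic $V+V'$ has law $\mathcal N(aJ_*,J_*)$.

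Every test of $a=1/2$ against $a=-1/2$ therefore has average error at least $\Phi(-\sqrt{J_*}/2)$. These two hypotheses are mixtures of instances with gap $\Delta$ and opposite answers. So this quantity bounds the limiting worst-case error from below. Now let $\kappa\to0$ and $z\to1$. ∎

### C.2 Proof of Corollary 6.2

In both parts $\eta\to0$. In the collision bandit, the count $C_{11}\sim\mathrm{Poi}\big((1+\mathrm{Tr}\rho^2)\lambda\big)$ is sufficient, where $\lambda=\binom N2/d$. Part 1 is then the optimal test between two Poisson laws whose means tend to $c^2/2$ and $c^2$.

In part 2, $\lambda\varepsilon^2\to c^2/2$. The estimator $C_{11}/\lambda-1$ is unbiased and uniformly asymptotically normal, with variance at most $2/\lambda$. This gives the upper bound.

For the lower bound, fix $z\in(1/2,1)$ and consider purities $z+\varepsilon u$. These experiments converge to the Gaussian shift $\mathcal N\big(u,\,2(1+z)/c^2\big)$. The local asymptotic minimax theorem [vdV98, Theorem 8.11] states that, for a bowl-shaped loss, the limiting minimax risk is at least the expected loss of this Gaussian noise. With the loss $\mathbf 1\{|x|>1\}$, it gives $2\Phi\big(-c/\sqrt{2(1+z)}\big)$. Let $z\to1$. ∎

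### C.3 Proof of Theorem 6.3

For this family, $G_{jk}=1/d+(1-1/d)\alpha_j\alpha_k$. Budgets of the stated order are at most $d^{23/40+o(1)}$, so $\eta\le d^{-11/80+o(1)}=o(\delta)$. We may therefore work in the collision bandit.

**Upper bound.** Median elimination [EMM06] finds an $\varepsilon$-best arm among $K$ Bernoulli arms, with probability $1-\delta/2$, using a fixed number $T=O(K\varepsilon^{-2}\log(2/\delta))$ of samples. Take $\varepsilon=e^{-4}\Delta/8$. Then $T\le d$ for large $d$.

First pull arm 1 exactly $N_0=\lceil\sqrt{Td}\rceil$ times, as a reference. To sample arm $k$, pull it $b=\lceil d/N_0\rceil$ times and record whether any of these pulls collides with the reference. The records are independent Bernoulli variables with means $1-e^{-\mu(1+G_{1k})}$, where $\mu=N_0b/d\in[1,2]$.

Since $\alpha_1\ge1/2$, the mean for the purest state exceeds the others by at least $e^{-4}\Delta/4$. So median elimination finds that state. The total number of pulls is $N_0+Tb=O(\sqrt{Td})$.

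**Lower bound.** Suppose that a budget $N\le\sqrt{Kd\log(1/\delta)}/\Delta$ guarantees error $\delta$. Its simulation has error at most $2\delta$.

Take $\alpha_1=1/2+\Delta$ and all other $\alpha_j=1/2$. Some $k\ne1$ has $\mathbb EN_k\le N/(K-1)$. Raising $\alpha_k$ to $1/2+2\Delta$ changes the answer. It changes only row and column $k$ of $G$, each entry by at most $3\Delta$.

At most $N_kN$ pairs of pulls involve arm $k$, and $\mathrm{kl}(a,b)\le(a-b)^2/2$ for $a,b\ge1$. By (2), the relative entropy between the two transcript laws is at most $5\Delta^2N^2/((K-1)d)$. The Bretagnolle–Huber inequality says that the two error probabilities sum to at least $\frac12e^{-\mathrm{KL}}$. Hence
$$\frac{5\Delta^2N^2}{(K-1)d}\ge\log\frac1{8\delta},$$
which gives the claim. ∎

## Appendix D. Proof of Theorem 6.4

Put $L=\log(1/\delta)$, $G_d=G(S_d)$ and $\Gamma=\Gamma(G)$. Let $i^\star$ index the largest diagonal entry of $G$.

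The function $\Psi$ is Lipschitz in all its arguments. So the maximum over $w$ is attained, and each $\Gamma_i$ is continuous. Every $G'\in\mathcal G_{i^\star}$ differs from $G$ in some diagonal entry by at least half the smallest gap, so $\Gamma>0$. For budgets $N=O(\sqrt d\,L)$, we have $\eta=O(L^{3/2}d^{-1/4})=o(\delta)$.

**Lower bound.** Fix $\varepsilon\in(0,1)$, and put $N=\lfloor\sqrt{(1-\varepsilon)dL/\Gamma}\rfloor$. Truncate or pad the algorithm to exactly $N$ rounds, and simulate it with Algorithm 2. Let $E$ be the event that it stops by round $N$ and outputs $i^\star$.

By compactness of the simplex, there is a finite set $\mathcal F\subset\mathcal G_{i^\star}$ such that
$$\min_{G'\in\mathcal F}\Psi(G,G',w)<(1+\varepsilon/2)\Gamma\quad\text{for every }w .$$
For large $d$, every $G'\in\mathcal F$ is realized by states on $\mathbb C^d$. Correctness and Theorem 5.1 then give $\mathbb Q_{G'}(E)\le2\delta$.

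Let $w=(N_k/N)_k$ be the realized allocation. By (2) and the variance bound following it, under $\mathbb Q_{G_d}$ we have
$$\log\frac{d\mathbb Q_{G_d}}{d\mathbb Q_{G'}}=\frac{N^2}d\,\Psi(G,G',w)+o_P(L)\qquad\text{for all }G'\in\mathcal F .$$
Since $(1-\varepsilon)(1+\varepsilon/2)<1-\varepsilon/2$, with probability $1-o(1)$ this is at most $(1-\varepsilon/2)L$ for some $G'\in\mathcal F$. Changing measure gives
$$\mathbb Q_{G_d}(E)\le o(1)+|\mathcal F|\,e^{(1-\varepsilon/2)L}\cdot2\delta=o(1).$$
In the Haar-averaged quantum experiment, it follows that $\mathbb P(\tau\le N)\le o(1)+\eta+\delta=o(1)$. Thus $\mathbb E\tau\ge(1-o(1))N$. Let $\varepsilon\to0$.

**The fallback procedure.** By [ALL22] and median amplification, a purity can be estimated to within $\varepsilon$, with failure probability $\gamma$, from $O\big((\sqrt d/\varepsilon+\varepsilon^{-2})\log(1/\gamma)\big)$ single copies.

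In phase $p=1,2,\dots$, estimate every purity with $\varepsilon=2^{-p}$ and $\gamma=\delta16^{-p}/K$. Stop when one estimate exceeds all the others by more than $2^{1-p}$, and output its index. The error probability is at most $\delta/15$. Once $2^{2-p}$ is smaller than the smallest gap, each phase stops with probability at least $1-16^{-p}$. So the procedure stops almost surely. Its expected cost on $S_d$ is $O(\sqrt d\,L)$, with a constant depending on $G$.

**Correctness of Algorithm 3.** Steps 1 and 2 always use $O(\sqrt d\,L)$ copies. By Theorem 4.1, we may analyze them in the collision bandit at a cost of $o(\delta)$ in probability.

If $\hat\imath$ is wrong, the true Gram matrix lies in $\mathcal G_{\hat\imath}$. Given Step 1, the likelihood ratio of $\hat G$ to the true matrix has mean one. By Markov's inequality, Step 2 accepts with probability at most $\delta/4$. The total error is at most $\delta/4+o(\delta)+\delta/15\le\delta$.

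**Cost of Algorithm 3.** In Step 1, every $\lambda_{jk}$ is $\Theta(\sqrt L)$. Poisson tail bounds show that all entries of $\hat G-G_d$ are at most $L^{-1/6}$ in absolute value, except with probability $e^{-\Omega(L^{1/6})}$. On this event, $\hat\imath=i^\star$ and $\hat\Gamma=\Gamma+o(1)$.

In Step 2, every $\lambda_{jk}$ is then $O(L)$. Each count is within $L^{5/6}$ of its mean, except with probability $e^{-\Omega(L^{2/3})}$. Consequently,
$$|C_{jk}-\lambda_{jk}(1+\hat G_{jk})|=O(L^{5/6}).$$
The logarithms in (2) are at most $\log2$ in absolute value. So, simultaneously for all $G'\in\mathcal G_{\hat\imath}$, the log-likelihood ratio of $\hat G$ to $G'$ is at least
$$\frac{(1+L^{-1/8})L}{\hat\Gamma}\,\Psi(\hat G,G',w)-O(L^{5/6})\ \ge\ L+L^{7/8}-O(L^{5/6})\ \ge\ \log(4/\delta).$$

On these events, the algorithm stops in Step 2 after $(1+o(1))\sqrt{dL/\Gamma}$ copies. The remaining event has probability $e^{-\Omega(L^{1/6})}+o(\delta)$, and the conditional expected cost on it is $O(\sqrt d\,L)$. Its contribution to $\mathbb E\tau$ is therefore $o(\sqrt{dL})$. ∎
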